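# How Large Is the Class of Neighborhood-Distinct Languages?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz hypothesized that phonotactic patterns are 1-1 neighborhood-distinct, and observed that the $j$-$k$ neighborhood-distinct languages lack a characterization. This paper shows how little the property excludes when trimmed nondeterministic acceptors are allowed. First, suppose every prefix of a regular language can be continued by at least $d\ge2$ symbols, and its minimal deterministic acceptor has $n$ states. Then the language is 1-1 neighborhood-distinct if $n\le 2^{d-2}$. For fixed $d$, it is $k$-$k$ neighborhood-distinct with $k=(1+o(1))\log_d\log n$, which is asymptotically optimal. Second, the union of the classes over all $j$ and $k$ is characterized: only one kind of state, called a bottleneck, can be an obstacle. Over two or more symbols, every regular language enters this union once a bounded number of strings of each length is added, while finitely many changes do not always suffice. Third, membership in the union is decidable, and it is NP-hard for deterministic acceptors over two symbols.

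## 1 Introduction

The regular languages cannot be identified in the limit from positive data [2]. A theory of how sound patterns are learned therefore needs some further property which these patterns share. Heinz [3,4,5] proposes *neighborhood-distinctness*. The $j$-$k$ neighborhood of a state records the strings of length at most $j$ that lead into it, the strings of length at most $k$ that lead out of it, and whether it is initial or final. A language is $j$-$k$ neighborhood-distinct ($j$-$k$ ND) if it has an acceptor in which no two states have the same neighborhood. The hypothesis is that phonotactic patterns are 1-1 ND.

Such a hypothesis is informative to the extent that it rules patterns out. It is known that many attested patterns satisfy it and many unattested ones do not [5], and it has been used to explain why stress rhythms are binary or ternary [4]. In [1], Heinz points out that the $j$-$k$ ND languages have no language-theoretic characterization, and studies the left-to-right and right-to-left iterative languages as a step towards understanding them. This paper studies the ND classes directly. It makes three contributions, all for trimmed acceptors which need not be deterministic.

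First, small neighborhoods hold a great deal of information. Call a regular language *$d$-branching* if each of its prefixes can be continued by at least $d$ symbols. Every such language with at most $2^{d-2}$ states is 1-1 ND (Theorem 1). For instance, over thirty phonemes, the requirement that word length be divisible by one million satisfies the hypothesis. For fixed $d\geq2$ and $n$ states, neighborhoods of radius $(1+o(1))\log_d\log n$ suffice and are sometimes necessary (Theorem 2 and Corollary 1).

Second, let $ND$ be the union of the $j$-$k$ ND classes. A language is in $ND$ exactly when it has an acceptor whose *bottlenecks* have distinct neighborhoods (Theorem 4). Roughly, a bottleneck is a state at which the language leaves only one infinite way in and one infinite way out. It follows that, over at least two symbols, every regular language is brought into $ND$ by adding a bounded number of strings of each length, and is the intersection of two languages in $ND$ (Theorem 5). Changing finitely many strings does not always suffice (Theorem 3).

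Finally, membership in $ND$ is decidable (Theorem 6). It is NP-hard even for deterministic acceptors over two symbols (Theorem 7), because bottlenecks can encode a covering problem.

Outside the work on neighborhoods, the closest result is that of Crespi Reghizzi and San Pietro [6]. They encode the states of an acceptor in windows of logarithmic width, at the price of doubling the alphabet and applying a homomorphism. Here the alphabet and the language stay fixed, and a state is encoded in a *set* of strings. Three familiar ideas are also used: splitting states according to adjacent symbols [7], saturating states as in the universal automaton [8], and the link between nondeterministic acceptors and covers by rectangles [9].

§2 fixes notation. §3 treats branching languages. §4 introduces bottlenecks and gives the main construction, and §5 derives the characterization. §6 addresses the decision problem, and §7 lists open questions.

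## 2 Preliminaries

### 2.1 Strings and Languages

The notation mostly follows [1]. The alphabet is $\Sigma$ and the empty string is $\lambda$. The prefixes and suffixes of the strings in $X$ form the sets $Pref(X)$ and $Suff(X)$. The *tails* of $u$ and the *heads* of $v$ in $L$ are $T_L(u)=\{v:uv\in L\}$ and $H_L(v)=\{u:uv\in L\}$. A language is *slender* if its number of strings of each length is bounded by a constant.

### 2.2 Finite State Acceptors

An acceptor $A=(Q,I,F,\delta)$ may be nondeterministic and may have several initial states. The *past* and *future* of a state $q$ are
$$P(q)=\{u:q\in\delta(I,u)\},\qquad R(q)=\{v:\delta(q,v)\cap F\ne\emptyset\}.$$
The acceptor is *trimmed* if all pasts and futures are nonempty. The *tail-canonical* acceptor $A_T(L)$ is the minimal trimmed forward deterministic acceptor for $L$. The *head-canonical* acceptor $A_H(L)$ is its reverse deterministic counterpart. The *number of states of $L$* is that of $A_T(L)$.

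A state of a trimmed acceptor is a *core* state if its past and future are both infinite. Equivalently, it can be reached from a loop and can reach a loop. Every state on a path between two core states is a core state.

To *attach a head* $p$ to $q$ is to add a path of new states, labeled $p$, from a new initial state to $q$. If $p=\lambda$, it is to make $q$ initial. Attaching a *tail* is the mirror operation. Neither operation changes the set of core states.

### 2.3 Neighborhoods

In a trimmed acceptor, put $I_\infty(q)=Suff(P(q))$ and $O_\infty(q)=Pref(R(q))$. The *$j$-leaders* and *$k$-followers* of $q$ are $I_j(q)=I_\infty(q)\cap\Sigma^{\le j}$ and $O_k(q)=O_\infty(q)\cap\Sigma^{\le k}$. Its *$j$-$k$ neighborhood* is
$$nd^j_k(q)=(I_j(q),\,O_k(q),\,[q\in F],\,[q\in I]).$$
A language is *$j$-$k$ ND* if it has a trimmed acceptor on which $nd^j_k$ is injective. These classes grow with $j$ and $k$, and $ND$ denotes their union.

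The *full neighborhood* $nd(q)$ is defined in the same way from $I_\infty$ and $O_\infty$. It is determined by the past and future of $q$. Since acceptors are finite, $L\in ND$ iff $nd$ is injective on some trimmed acceptor for $L$.

*Remark 1.* The definition in [1] does not mention trimming. It is required here because useless states could supply leaders and followers that occur nowhere in the language. The requirement makes the constructions below stronger. The negative results and the characterization are proved under it.

## 3 Splitting Acceptors

Throughout this section $d\ge2$. A nonempty regular language $L$ is *$d$-branching* if for each $u\in Pref(L)$ there are at least $d$ symbols $a$ with $ua\in Pref(L)$. The idea is to split each state of $A_T(L)$ into copies which guess a set containing the next $k$ symbols, and to let that set identify the state.

A *$k$-tree* is a nonempty prefix-closed set $W\subseteq\Sigma^{\le k}$ in which every string $u$ shorter than $k$ has a *child* $ua\in W$. Its strings are *nodes*, and those of length $k$ are *leaves*. Write $a^{-1}W=\{u:au\in W\}$.

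Let $q_0$ be the initial state of $A_T(L)$. Let $\mathcal Q$ be a set of pairs $(q,W)$, where $q$ is a state of $A_T(L)$ and $W\subseteq O_k(q)$ is a $k$-tree. Make $\mathcal Q$ into an acceptor as follows. A pair is initial or final when its first component is. The pair $(q',W')$ is an $a$-successor of $(q,W)$ when
$$a\in W,\qquad q'=\delta(q,a),\qquad W'\cap\Sigma^{\le k-1}=a^{-1}W.$$

**Lemma 1.** *Let $L$ be $d$-branching and $k\ge1$. Then $L$ is $0$-$k$ ND if some $\mathcal Q$ satisfies the following conditions.*

1. *Every $z\in O_k(q_0)$ of length $k$ lies in the tree of an initial pair.*
2. *Suppose $(q,W)\in\mathcal Q$, $a\in W$, and $z\in O_k(\delta(q,a))$ has length $k$, with its first $k-1$ symbols in $a^{-1}W$. Then $z$ lies in the tree of an $a$-successor of $(q,W)$.*
3. *No tree occurs in two pairs.*

*Proof.* Let $x$ be an infinite string that can be read from $q$ in $A_T(L)$ and begins with a leaf of $W$. Repeated use of (2) shows that $x$ can be read from $(q,W)$. Since $L$ is branching, every finite string that can be read from $q$ extends to an infinite one.

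By (1), therefore, every string of $L$ is accepted. No other string is, because first components follow $A_T(L)$. Moreover, every leaf of $W$ extends to a string of $R(q)$, and that string is accepted from $(q,W)$. So each pair can reach a final pair, and its $k$-followers include $W$.

Conversely, induction on $|y|$ shows that every $y\in\Sigma^{\le k}$ which can be read from $(q,W)$ lies in $W$. After deleting unreachable pairs, we have a trimmed acceptor in which the $k$-followers of $(q,W)$ are exactly $W$. Now apply (3). □

**Theorem 1.** *Every $d$-branching language with at most $2^{d-2}$ states is $0$-$1$ ND, and hence $1$-$1$ ND. If $|\Gamma|=d$ and $n>4^{d+1}$, the $d$-branching $n$-state language $(\Gamma^n)^*$ is not $1$-$1$ ND.*

*Proof.* Let $\Gamma_q$ be the set of symbols leaving $q$. There are at least $2^{d-1}$ unordered splittings $\{C,\Gamma_q\setminus C\}$, counting $\{\Gamma_q,\emptyset\}$. Treat the states one at a time, choosing for each a splitting whose nonempty parts have not been used before. This is possible because fewer than $2^{d-1}$ sets have been used, and each belongs to at most one splitting of $\Gamma_q$. Put $(q,\{\lambda\}\cup C)$ in $\mathcal Q$ for each nonempty part $C$ chosen for $q$. Lemma 1 applies with $k=1$.

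Any acceptor for $(\Gamma^n)^*$ has at least $n$ states. Indeed, the first $n$ states on an accepting path of length $n$ are distinct, since otherwise a shorter nonempty string would be accepted. A trimmed acceptor for this language uses only symbols of $\Gamma$, so it has at most $4^{d+1}$ different $1$-$1$ neighborhoods. □

As an example, the strings over $\{a,b,c\}$ whose length is divisible by four form a $0$-$1$ ND language. The four residues receive the splittings $abc$, $a|bc$, $b|ac$ and $c|ab$.

For larger $k$ there is a difficulty. A branch removed to identify one state stays missing from the trees of its successors, so the trees may run out of room. The next proof removes branches sparsely enough to prevent this.

**Theorem 2.** *Let $k\ge4$ and $b=\lfloor d^{k-3}/(3k)\rfloor$. Every $d$-branching language with at most $2^b$ states is $0$-$k$ ND.*

*Proof.* Call a node *thin* if it has exactly one child. Call a tree *good* if

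- every node that is neither thin nor a leaf has at least $d$ children;
- no child of a thin node is thin; and
- in the lexicographic list of the nodes of any one length, the positions of two thin nodes differ by at least $k$.

If $W$ is a good $k$-tree and $a\in W$, then $a^{-1}W$ is a good $(k-1)$-tree.

Let $V$ be a good $(k-1)$-tree. Let it have $\ell_i$ nodes of length $i$, of which $f_i$ are not thin. Put $\rho=d(1-1/k)$. For $i\le k-2$ we have $f_i\ge(1-1/k)(\ell_i-1)$, and so
$$\ell_{i+1}-1\ \ge\ \ell_i-1+(d-1)f_i\ \ge\ \rho(\ell_i-1).$$
The second condition gives $\ell_2\ge2$, whence $\ell_{k-2}-1\ge\rho^{k-4}$. The number of leaves of $V$ whose parent is not thin is thus at least
$$df_{k-2}\ \ge\ \rho^{k-3}\ \ge\ d^{k-3}/3\ \ge\ kb.$$
List these leaves lexicographically, and let $u_1,\dots,u_b$ be those in positions $k,2k,\dots,bk$. They depend only on $V$.

Give the states $q$ distinct codes $C(q)\subseteq\{1,\dots,b\}$. Let $\mathcal Q$ consist of all pairs $(q,W)$ obtained as follows. Start with a good $(k-1)$-tree $V\subseteq O_{k-1}(q)$. Give each leaf $u_i$ with $i\in C(q)$ any one of its children in $O_k(q)$. Give every other leaf all its children in $O_k(q)$.

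The resulting $W$ is good, by the choice of the $u_i$ and because $L$ is $d$-branching. It determines $V$ and $C(q)$, so condition (3) of Lemma 1 holds. Furthermore, any $z\in O_k(q)$ that is a child of a leaf of $V$ belongs to some such $W$. Taking $V=O_{k-1}(q_0)$, which has no thin nodes, gives condition (1). Taking $V=a^{-1}W$ at the state $\delta(q,a)$ gives condition (2). □

**Corollary 1.** *Fix $d\ge2$. Let $\kappa_d(n)$ be the least $k$ such that every $d$-branching language with at most $n$ states is $k$-$k$ ND. Then, as $n\to\infty$,*
$$\log_d\log_2 n-O(1)\ \le\ \kappa_d(n)\ \le\ \log_d\log_2n+\log_d\log_2\log_2n+O(1).$$

*Proof.* The upper bound follows by solving $b\ge\log_2n$ in Theorem 2. For the lower bound, $(\Gamma^n)^*$ needs $n$ states. Over $d$ symbols, the number of $k$-$k$ neighborhoods is at most $4\cdot2^{2(d+\dots+d^k)}\le2^{2+4d^k}$. □

*Remark 2.* These constructions give lower bounds for learning. A *characteristic sample* for $L$ in a class is a finite subset of $L$ such that every language of the class containing it contains $L$ [11]. Let $|\Sigma|=d$. The language $\Sigma^*\setminus\Sigma^i$ is $d$-branching and has $i+2$ states. Whenever it belongs to the class, a characteristic sample for $\Sigma^*$ must contain a string of length $i$. Hence the one-state language $\Sigma^*$ needs at least $2^{d-2}-1$ strings in the $1$-$1$ ND class. In the $0$-$k$ ND class it needs at least $2^b-1$, which is doubly exponential in $k$.

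## 4 Bottlenecks

We now allow arbitrary $j$ and $k$. The following example shows what can go wrong.

**Theorem 3.** *Let $L_0=\{a^ibba^j: i\equiv j \pmod 2\}$. No language that differs from $L_0$ in finitely many strings belongs to $ND$.*

*Proof.* Take a trimmed acceptor for such a language, and let $r\in\{0,1\}$. Some state $p_r$ has $a^ib$ in its past and $ba^i$ in its future for infinitely many $i\equiv r\pmod 2$. If $u\in P(p_r)$, then $uba^i\in L_0$ for some such $i$. So $u=a^{i'}b$ with $i'\equiv r\pmod 2$, and hence $p_0\ne p_1$. Symmetrically, $R(p_r)\subseteq ba^*$. Both states therefore have the full neighborhood $(Suff(a^*b),Pref(ba^*),0,0)$. □

Call $X\subseteq\Sigma^*$ *left-narrow* if all but finitely many of its strings are suffixes of a single left-infinite string. *Right-narrow* is the mirror notion. Finite sets and subsets of left-narrow sets are left-narrow, and $Xy$ is left-narrow iff $X$ is.

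For a state $q$ of a trimmed acceptor for $L$, put
$$H(q)=\{u:uR(q)\subseteq L\},\qquad T(q)=\{v:P(q)v\subseteq L\}.$$
Thus $H(q)$ consists of the heads that can be attached to $q$ without changing the language, and similarly $T(q)$ for tails. Clearly $P(q)\subseteq H(q)$ and $R(q)\subseteq T(q)$. Also,
$$r\in\delta(q,y)\quad\text{implies}\quad H(q)y\subseteq H(r)\ \text{ and }\ yT(r)\subseteq T(q).\tag{$*$}$$
A *bottleneck* is a core state $q$ such that $H(q)$ is left-narrow and $T(q)$ is right-narrow.

The two lemmas of this section show that all other states can be made distinct. The first deals with the states outside the core.

**Lemma 2.** *If the core states of a trimmed acceptor for $L$ have distinct full neighborhoods, then $L\in ND$.*

*Proof.* For a core state $q$, let $E(q)$ consist of the labels of the paths from $I$ to $q$ on which only the last state is a core state. Let $E'(q)$ be defined symmetrically from paths leading from $q$ to $F$. Let $Z$ consist of the labels of the accepting paths with no core state. These sets are finite, since every state on a loop is a core state.

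Keep the core states, their initial and final status, and the transitions among them. Replace all other states by two trees.

- A prefix tree has as states $Pref(Z)$ and the proper prefixes of the strings in the sets $E(q)$. Its root is initial and the strings of $Z$ are final. Add a transition $p\xrightarrow{a}q$ whenever $pa\in E(q)$.
- A suffix tree has as states the proper suffixes of the strings in the sets $E'(q)$. It has transitions $as\xrightarrow{a}s$, and $\lambda$ is final. Add a transition $q\xrightarrow{a}s$ whenever $as\in E'(q)$.

The result is a trimmed acceptor for $L$ in which core states keep their pasts and futures. A state $p$ of the prefix tree has past $\{p\}$, and is the only state with $I_\infty=Suff(\{p\})$. A state $s$ of the suffix tree has an infinite past and future $\{s\}$, and is the only state with an infinite past and $O_\infty=Pref(\{s\})$. So $nd$ is injective. □

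The second lemma needs two ways of reading information from a set $Suff(X)$.

*Rays and depths.* A left-infinite string $\alpha$ is a *ray* of $X$ if all its finite suffixes lie in $Suff(X)$. By König's lemma, if infinitely many strings of $X$ end in $w$, then $X$ has a ray ending in $w$. So every infinite set has a ray. If $\alpha$ is the only ray, then for each $m$ all but finitely many strings of $X$ end in the last $m$ symbols of $\alpha$.

If $u$ is not a suffix of $\alpha$, its *depth* is the length of the longest common suffix of $u$ and $\alpha$. Let $B_\alpha(X)$ be the set of depths of the strings of $X$ that are not suffixes of $\alpha$. When $\alpha$ is the only ray of $X$, write simply $B(X)$. It follows from the preceding paragraph that an infinite set $X$ is left-narrow iff it has exactly one ray and $B(X)$ is finite. The sets $X$ and $Suff(X)$ have the same rays, and $B_\alpha(X)=B_\alpha(Suff(X))$.

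*Strays.* Fix $m\ge1$. An infinite set $X$ is *steady* if all but finitely many of its strings end in one string $w\in\Sigma^m$. Its *strays* are its strings of length at least $m$ that do not end in $w$. In this case $Suff(X)$ is steady with the same $w$, and every stray of $Suff(X)$ is a suffix of a stray of $X$. Hence $Suff(X)$ determines the longest strays of $X$.

**Lemma 3.** *Let $A=(Q,I,F,\delta)$ be a trimmed acceptor for $L$, and let $U$ be the set of states $q$ for which $H(q)$ is not left-narrow. There is a trimmed acceptor $A'$ for $L$ such that*

1. *every state of $Q\setminus U$ is a state of $A'$, with the same past and future; and*
2. *every other core state of $A'$ has a set $I_\infty$ that no other core state of $A'$ has.*

*Proof.* By $(*)$, no transition leaves $U$. We replace $U$ by deterministic acceptors and attach heads to them. The set $I_\infty$ of a new core state will reveal one of these heads together with a path from it. Determinism will then identify the state.

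For nonempty $S\subseteq Q$, put $H(S)=\bigcap_{q\in S}H(q)$. Call $S$ *forked* if $H(S)$ has at least two rays. Fix $m\ge1$ such that, for every forked $S$, two rays of $H(S)$ differ in their last $m$ symbols.

*Step 1: entrances.* An *entrance* is either a transition $r\xrightarrow{a}q$ with $r\notin U$ and $q\in U$, or an initial state $q\in U$. Number the entrances. For entrance $i$, let $q_i$ be its state $q$, and let $X_i$ be $P(r)a$ or $\{\lambda\}$, respectively.

The set $X_i$ is a left-narrow subset of the infinite set $H(q_i)$. So we can choose a ray $\alpha_i$ of $H(q_i)$ such that all but finitely many strings of $X_i$ are suffixes of $\alpha_i$.

If $\{q_i\}$ is forked, put $X_i^+=X_i$. Otherwise $B(H(q_i))$ is infinite, because $H(q_i)$ has one ray and is not left-narrow. In that case form $X_i^+$ by adding two strings of $H(q_i)$ to $X_i$, and put $B_i=B_{\alpha_i}(X_i^+)$. Since arbitrarily large depths are available, the strings can be chosen so that

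- the sets $B_i$ are finite and nonempty, and have distinct diameters $\max B_i-\min B_i$; and
- $\max B_i$ exceeds every element of $B(P(r))$, for every core state $r\in Q\setminus U$.

Fix a positive integer $M$ greater than $2\max B_i$ for all these $i$.

*Step 2: deterministic copies.* Let $D_i$ be the forward deterministic acceptor for $R(q_i)$ whose state after $y\in Pref(R(q_i))$ is
$$s_i(y)=\bigl(i,\ \delta(q_i,y),\ \text{the last $m$ symbols of }\alpha_iy,\ |y|\bmod M\bigr).$$
A state is final if its second component meets $F$. Replace $U$ by the disjoint union of the $D_i$. Redirect entrance $i$ to $s_i(\lambda)$, which is initial exactly when the entrance is an initial state. Attach the strings of $X_i^+\setminus X_i$ as heads to $s_i(\lambda)$.

The result is a trimmed acceptor for $L$ which satisfies (1). A state $s$ of $D_i$ with second component $S$ has $H(s)=H(S)$ and
$$P(s)=X_i^+\,Y_s,\qquad\text{where } Y_s=\{y:s_i(y)=s\}.$$
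Call $s$ forked if $S$ is. By $(*)$, successors of forked states are forked.

*Step 3: unforked states are distinct.* Let $s$ be an unforked core state of $D_i$. Then $\{q_i\}$ is unforked, so $B_i$ is defined. For every $y\in Y_s$, the string $\alpha_iy$ is a ray of $H(s)$. Since $H(s)$ has only one ray, these strings all coincide. Their common value $\beta$ is also the only ray of the infinite set $P(s)\subseteq H(s)$. Consequently
$$B(P(s))=\{\,t+|y| : t\in B_i,\ y\in Y_s\,\}.$$

All $y\in Y_s$ have the same length modulo $M$. So modulo $M$ this set is a translate of $B_i$. As $M>2\max B_i$, the shortest cyclic interval containing the translate has the diameter of $B_i$, and this determines $i$. Next, $\min B(P(s))-\min B_i$ is the length of a shortest $y\in Y_s$. That $y$ is the suffix of $\beta$ of this length, and $s=s_i(y)$.

Thus $I_\infty(s)$ determines $s$ among the unforked core states. It also separates $s$ from the core states of $Q\setminus U$, because $B(P(s))$ has an element that is at least $\max B_i$.

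*Step 4: heads for forked states.* At this point the past of every core state is steady. For states of $Q\setminus U$, this holds because the past is left-narrow. For a state $s$ of $D_i$, let $w(s)$ be its third component. A string $ey\in X_i^+Y_s$ of length at least $m$ ends in $w(s)$ if $|y|\ge m$, and also if $e$ is a suffix of $\alpha_i$. Only finitely many strings are left.

Choose $c\ge m$ at least as large as the length of every stray in the past of a core state. List the forked states as $s^1,s^2,\dots$. By the choice of $m$, the set $H(s^h)$ contains arbitrarily long strings not ending in $w(s^h)$. Choose such strings $p_h$ with
$$|p_1|>c,\qquad |p_{h+1}|\ge|p_h|+m,$$
and attach $p_h$ as a head to $s^h$. This gives $A'$. The language and the futures of existing states are unchanged. Only the pasts of forked states change, so (1) and Step 3 remain valid.

Let $s$ be a forked core state. The new strings in its past have the form $p_hy$, where $y$ leads from $s^h$ to $s$. Such a string ends in $w(s)$ if $|y|\ge m$, so the past is still steady. The head attached to $s$ itself is a stray longer than $c$. This separates $s$ from the unforked core states and from the core states of $Q\setminus U$.

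Finally, a longest stray of $P(s)$ is longer than $c$, so it equals $p_hy$ with $|y|<m$ and $y$ leading from $s^h$ to $s$. Its length determines $h$, and hence $y$. By determinism, $s$ is the only state reached from $s^h$ by $y$. So $I_\infty(s)$ determines $s$ among the forked core states as well. □

## 5 The Neighborhood-Distinct Languages

**Theorem 4.** *A regular language $L$ belongs to $ND$ iff it has a trimmed acceptor whose bottlenecks have distinct full neighborhoods.*

*Proof.* The condition is clearly necessary. Conversely, let $A$ be such an acceptor. Apply Lemma 3 to obtain $A'$. Then apply the mirror image of Lemma 3 to $A'$, obtaining $A''$.

Suppose two core states of $A''$ have the same full neighborhood. By the mirror lemma, both are states of $A'$ with right-narrow $T$, and they have the same pasts and futures in $A'$ as in $A''$. By Lemma 3, both are then states of $A$ with left-narrow $H$, again with unchanged pasts and futures. Since $T(q)$ depends only on $L$ and $P(q)$, both are bottlenecks of $A$. This contradicts the assumption on $A$, so Lemma 2 applies to $A''$. □

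The theorem yields a sufficient condition which mentions no acceptor.

**Corollary 2.** *If a regular language $L$ is not in $ND$, then there is a string $uv\in L$ such that $H_L(v)$ is infinite and left-narrow and $T_L(u)$ is infinite and right-narrow.*

*Proof.* Take the trimmed part of the product of $A_T(L)$ and $A_H(L)$. By Theorem 4 it has a bottleneck $q$. Choose $u\in P(q)$ and $v\in R(q)$. All strings in $P(q)$ have the same tails, and all strings in $R(q)$ have the same heads. So $T(q)=T_L(u)$ and $H(q)=H_L(v)$. These sets contain the infinite sets $R(q)$ and $P(q)$, respectively. □

For example, every regular language whose strings begin with a boundary symbol that occurs nowhere else is in $ND$. Indeed, no nonempty head is then a suffix of another. The next theorem shows that an arbitrary regular language is never far from $ND$.

**Theorem 5.** *Let $|\Sigma|\ge2$ and let $L\subseteq\Sigma^*$ be regular. For each $c\in\Sigma$ there is a slender regular language $K_c\subseteq c\Sigma^*$ such that $L\cup K_c\in ND$. In particular, $L$ is the intersection of two languages in $ND$.*

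*Proof.* Let $A$ be a trimmed acceptor for $L$, with bottlenecks $q_1,\dots,q_N$. Each $P(q_h)$ is infinite and left-narrow, so it is steady for $m=1$. Let $a_h$ be the symbol in which almost all its strings end.

Choose strings $p_1,\dots,p_N$ of distinct lengths, longer than all strays of these pasts, such that $p_h$ begins with $c$ and does not end in $a_h$. Attach $p_h$ as a head to $q_h$. The new acceptor $A'$ recognizes $L\cup K_c$, where $K_c=\bigcup_hp_hR(q_h)$. Each $R(q_h)$ is right-narrow, so $K_c$ is slender.

If a nonempty string $y$ leads from $q_g$ to $q_h$, then $P(q_g)y$ is an infinite subset of $P(q_h)$, so $y$ ends in $a_h$. Thus the past of $q_h$ in $A'$ is steady, and its longest stray is $p_h$. The states $q_h$ therefore have distinct full neighborhoods in $A'$.

It remains to show that every bottleneck $q$ of $A'$ is a bottleneck of $A$. It is a core state of $A$, and its future is unchanged. So its old set $H(q)$ is contained in the new one and is left-narrow. If its past is unchanged, the same reasoning shows that its old set $T(q)$ is right-narrow. Otherwise $q$ can be reached from some $q_g$, and the old set $T(q)$ is right-narrow by $(*)$.

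Theorem 4 now gives $L\cup K_c\in ND$. For distinct symbols $c$ and $c'$ we have $L=(L\cup K_c)\cap(L\cup K_{c'})$. □

By Theorem 3, "slender" cannot be replaced by "finite".

## 6 Deciding Neighborhood-Distinctness

The definition of $ND$ bounds neither $j$ and $k$ nor the size of the acceptor. Theorem 4 makes a finite search possible.

Let $\equiv$ be the syntactic congruence of $L$: $u\equiv v$ iff $xuy\in L\Leftrightarrow xvy\in L$ for all $x,y$. Let $\mu$ be its number of classes. Each $H(q)$ and each $T(q)$ is a union of classes.

**Lemma 4.** *Let $X$ be a left-narrow union of $\equiv$-classes. If $u\in X$ and $|u|\ge\mu$, then $X$ is infinite and $u$ is a suffix of its ray.*

*Proof.* Two prefixes of $u$ are congruent, so $u=xzy$ with $z\ne\lambda$ and $xz^*y\subseteq X$. For all large $i$, the string $xz^iy$ is a suffix of the ray of $X$. Hence the ray is $\cdots zzzy$, and $x$ is a suffix of $\cdots zzz$. So $xzy$ is a suffix of the ray. □

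**Theorem 6.** *It is decidable whether the language of a given acceptor belongs to $ND$.*

*Proof.* We bound the size of an acceptor satisfying the condition of Theorem 4.

Write $u\sim v$ if $u=v$, or if $u\equiv v$ and both strings have length at least $\mu$. This is a congruence of finite, computable index. By pumping, each class contains a string shorter than $2\mu$, and each string of length at least $\mu$ is $\sim$-equivalent to arbitrarily long strings. Write $\widetilde X$ for the closure of $X$ under $\sim$.

Suppose $A=(Q,I,F,\delta)$ is a trimmed acceptor for $L$ on which $nd$ is injective. For each core state $q$, put $[q]=(\widetilde{P(q)},\widetilde{R(q)})$. Build $A^\circ$ as follows.

- Take the distinct pairs $[q]$ as states, with a transition $[q]\xrightarrow{a}[r]$ for each transition $q\xrightarrow{a}r$ between core states.
- Attach to $[q]$ as heads all strings of $\widetilde{P(q)}$ shorter than $2\mu$. Attach as tails all strings of $\widetilde{R(q)}$ shorter than $2\mu$.
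- Add a separate accepting path for each string of $L$ shorter than $2\mu$.

The size of $A^\circ$ is bounded by a computable function of $\mu$ and $|\Sigma|$.

Since $\sim$ is a congruence, induction along paths shows that the past of $[q]$ is contained in $\widetilde{P(q)}$. It meets every class of that set, so its closure is exactly $\widetilde{P(q)}$. The same holds for futures. Hence $A^\circ$ is trimmed and accepts only strings of $L$.

Conversely, let $uyv\in L$ with $|u|=|v|=\mu$. Choose $u'\sim u$ and $v'\sim v$ of length at least $|Q|$. An accepting path for $u'yv'$ in $A$ contains a loop while reading $u'$ and another while reading $v'$. So it reads $y$ along core states, say from $q$ to $r$. Then $u$ is attached to $[q]$ and $v$ to $[r]$, and $A^\circ$ accepts $uyv$. Thus $L(A^\circ)=L$.

Every bottleneck of $A^\circ$ has the form $[q]$. The sets $H$ and $T$ depend only on the closures of the future and the past. So $H([q])=H(q)$ and $T([q])=T(q)$, and $q$ is a bottleneck of $A$. The pasts of $q$ and $[q]$ are infinite subsets of $H(q)$, and they agree on strings shorter than $\mu$. By Lemma 4, all their other strings are suffixes of the ray of $H(q)$. The two pasts therefore have the same suffixes, and one contains $\lambda$ iff the other does. The mirror statement holds for the futures. So $nd([q])=nd(q)$, and the bottlenecks of $A^\circ$ have distinct full neighborhoods.

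It follows that $L\in ND$ iff some acceptor within the size bound satisfies the condition of Theorem 4. This can be checked, since all the sets involved are effectively regular. In particular, by Lemma 4, $H(q)$ is left-narrow iff the regular set $Suff(H(q)\cap\Sigma^\mu\Sigma^*)$ has at most one string of each length. □

Bottlenecks also make the problem hard. A *rectangle* is a set of the form $C\times D$. Given a nonempty $E\subseteq\{0,\dots,n-1\}^2$ and $1\le t\le n$, it is NP-complete to decide whether $E$ is a union of at most $t$ rectangles. This is the problem of covering the edges of a bipartite graph by complete bipartite subgraphs [10].

**Theorem 7.** *It is NP-hard to decide whether a given forward deterministic acceptor over $\{a,b\}$ recognizes a language in $ND$.*

*Proof.* Put
$$L=\{a^ibba^j:(i\bmod n,\ j\bmod n)\in E\}\ \cup\ \{b^{h+1}a^j:2\le h\le t,\ j\ge0\}.$$
A deterministic acceptor for $L$ with $O(n^2)$ states can be built in polynomial time. We show that $L\in ND$ iff $E$ is a union of at most $t$ rectangles.

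Suppose $nd$ is injective on a trimmed acceptor for $L$. For each $(i,j)\in E$, choose a state $q$ that has $a^{i+gn}b$ in its past and $ba^{j+gn}$ in its future for infinitely many $g$. The definition of $L$ forces
$$P(q)\subseteq a^*b\cup\{b^2,\dots,b^t\},\qquad R(q)\subseteq ba^*.$$
So for some $h$ with $1\le h\le t$,
$$nd(q)=\bigl(Suff(a^*b\cup\{b^h\}),\ Pref(ba^*),\ 0,\ 0\bigr).$$
At most $t$ different states are therefore chosen. Each gives a rectangle
$$\{i\bmod n:a^ib\in P(q)\}\times\{j\bmod n:ba^j\in R(q)\}\subseteq E,$$
and these rectangles cover $E$.

Conversely, let $E=\bigcup_{h=1}^tC_h\times D_h$, where the rectangles are nonempty and may be repeated. Take two loops $x_i\xrightarrow{a}x_{i+1}$ and $y_j\xrightarrow{a}y_{j-1}$, with indices modulo $n$. Make $x_0$ initial and $y_0$ final. Add states $r_1,\dots,r_t$, with transitions $x_i\xrightarrow{b}r_h$ for $i\in C_h$ and $r_h\xrightarrow{b}y_j$ for $j\in D_h$. For $h\ge2$, attach the head $b^h$ to $r_h$. If $t\ge2$, also add a final state $z$ with a loop labeled $a$, and attach to it the heads $b^3,\dots,b^{t+1}$. This is a trimmed acceptor for $L$.

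The future of each $x_i$ contains infinitely many strings none of which is a prefix of another. The pasts of each $y_j$ and of $z$ contain infinitely many strings none of which is a suffix of another. So only the states $r_h$ can be bottlenecks. Their sets $I_\infty(r_h)=Suff(a^*b\cup\{b^h\})$ are distinct, and Theorem 4 gives $L\in ND$. □

## 7 Conclusion

With nondeterministic acceptors, neighborhood-distinctness is a weak restriction. At radius one it admits every $d$-branching pattern with up to $2^{d-2}$ states. At unbounded radius it can fail only at bottlenecks, and over two or more symbols a slender set of extra strings repairs every failure. These results do not apply to the stronger requirement that a canonical acceptor be neighborhood-distinct, and they do not describe the learner of [3,5]. They suggest that an account of why counting patterns are unattested should rest on those stronger notions.

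Three questions remain. Theorem 4 characterizes the union $ND$, and a comparable description for fixed $j$ and $k$ is still missing. The bounds of Corollary 1 differ by a term of order $\log\log\log n$. Finally, the exact complexity of membership in $ND$ is open, and the procedure of Theorem 6 is far more expensive than Theorem 7 shows to be necessary.
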